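# How many atoms does the matching pursuit shrinkage select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matching pursuit shrinkage of Zeng and Malgouyres removes only a part $\theta(M)$ of the correlation $M$ of the selected atom. It may need infinitely many iterations, and they asked whether the extra iterations also cost extra atoms. We determine the order of the worst-case number of atoms, for dictionaries with a fixed upper frame bound $B\ge2$ and for every shrinkage function that leaves its threshold $\tau>0$ continuously and at least linearly. Let $k=\|v\|^2/\tau^2$, where $v$ is the datum. The order is $k$, as for the matching pursuit, if a best correlated atom is always selected and $|\theta(t)|\le2(|t|-\tau)$ beyond the threshold. In all other cases it is $k\log^2k$.

The upper bounds come from two dimension-free inequalities. The first bounds the quadratic variation of the residuals, for every shrinkage function. The second is a Bessel inequality for the levels at which atoms enter, under exact selection and a slope condition. It also covers boosting and forward stagewise regression, with a constant independent of the step size.

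**Keywords:** Dictionary; Matching pursuit; Shrinkage; Sparse representation; Boosting

## 1. Introduction

### 1.1. Recollection on cautious greedy algorithms

The matching pursuit (MP) [15] approximates a datum $v$ of a real Hilbert space $\mathcal H$ by a combination of unit vectors $(\psi_i)_{i\in I}$, called atoms. If it is stopped as soon as no correlation with the residual exceeds $\tau$, each iteration removes at least $\tau^2$ from the squared norm of the residual. The result then contains at most $\|v\|^2/\tau^2$ atoms.

Many variants take shorter steps, so that a poor selection does less harm. Examples are $L_2$-boosting with a small learning rate [4], forward stagewise regression [10], and the matching pursuit shrinkage (MPS) of Zeng and Malgouyres [21], which contains both. The energy count deteriorates as the steps get shorter, and for the soft thresholding it gives nothing.

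The conclusion of [21] asks whether the additional iterations increase the number of selected atoms, and how this depends on the shrinkage function and on the coherence of the dictionary. We answer these questions.

### 1.2. The algorithm and the main result

A *shrinkage function* is a non-decreasing map $\theta:\mathbb R\to\mathbb R$ with $|\theta(t)|\le|t|$. Given $\alpha\in(0,1]$, the MPS starts from $R^0v=v$ and repeats two operations:

1. Choose $\gamma_n$ such that $M_n=\langle R^nv,\psi_{\gamma_n}\rangle$ satisfies $|M_n|\ge\alpha\sup_i|\langle R^nv,\psi_i\rangle|$.
2. Set $s_n=\theta(M_n)$ and $R^{n+1}v=R^nv-s_n\psi_{\gamma_n}$.

It stops if $s_n=0$. The selection is *exact* when $\alpha=1$. The set of selected atoms is
$$S=\{\gamma_n: s_n\ne0\}.$$
Its cardinality bounds the $l^0$ norm of the coordinates at every iteration.

Suppose that $\theta$ vanishes exactly on $[-\tau,\tau]$, with $\tau>0$. Let $\mathcal N(\theta,\alpha,B,k)$ be the supremum of $\#S$ over all runs with $\|v\|^2\le k\tau^2$, in all dictionaries satisfying
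$$\sum_{i\in I}\langle u,\psi_i\rangle^2\le B\|u\|^2,\qquad\forall u\in\mathcal H.$$
We call $\theta$ *regular* if it is continuous at $\pm\tau$ and leaves these points at least linearly (Definition 1). The soft, firm and garrote functions are regular.

**Theorem 1.** *Let $\theta$ be regular, $\alpha\in(0,1]$ and $B\ge2$. As $k\to\infty$,*
$$
\mathcal N(\theta,\alpha,B,k)\asymp
\begin{cases}
k&\text{if }\alpha=1\text{ and }|\theta(t)|\le2(|t|-\tau)\text{ for all }|t|\ge\tau,\\
k\log^2k&\text{otherwise.}
\end{cases}
$$
*The constants depend on $\theta$, $\alpha$ and $B$. In the first case the order is $Bk$, with constants depending only on $\theta$.*

For instance, with exact selection the soft thresholding and the non-negative garrote use $O(Bk)$ atoms, even if they iterate forever. A garrote of exponent $p>2$ loses a factor $\log^2k$ in the worst case. So does the soft thresholding as soon as $\alpha<1$.

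The method also gives results for each individual run with exact selection.

- For the soft thresholding, the non-negative garrote, boosting and forward stagewise regression, $\#S\le27Bk$, whatever the step size (Theorem 3).
- For boosting with learning rate $\nu$, the number of atoms selected before the largest correlation falls to $t$ is at most $36B\nu$ times the number of iterations needed to reach $t/3$ (Theorem 4).
- For the soft thresholding, $\#S\le54k$ if the coherence is at most $1/(54k)$. For every coherence strictly between $1/k$ and $1/2$, the set $S$ can be infinite (Corollary 1 and Proposition 4).

### 1.3. Other results on the selected atoms

Zeng and Malgouyres extend Jones' convergence theorem [11] to the MPS. They bound $\#S$ only when $\theta$ jumps at its threshold, by counting iterations [21, Proposition 4]. Sparsity is also bounded by the number of iterations in [6].

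Under an exact recovery condition, the MP selects only atoms of the true support [7,20]. Under sparse eigenvalue conditions, Luo, Spindler and Kueck [14] show that a fixed fraction of the boosting iterations return to an atom already met. For the Lasso with parameter $\tau$, the bound $Bk$ follows from the optimality conditions (see [2] for sharper statistical forms), because all active atoms are correlated with one residual. The difficulty with the MPS is that each atom is correlated with a different residual.

Shrinkage improves the known convergence exponents of the MP, with constants that blow up as the step tends to zero [13,19]. Those results count iterations; Section 6 counts atoms.

Several ingredients of our proofs come from elsewhere.

- Inequalities of the form of Theorem 2 are known for quasi-periodic products of projections [17] and for gradient flows of even convex functions [3]. Our proof combines Jones' estimate with a choice of intermediate index used for the Landweber iteration in [8].
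- The number $2$ is the classical limit for the parameter of the relaxation method for linear inequalities [1,16].
- Comparing an iterate with an earlier one is a standard device for subgradient methods [18]. The "fuse" of Section 7 is related to the lower bound in [9].
- The chaining of Section 4 and the use of the Hilbert matrix in Section 7 come from the Menshov–Rademacher theory of orthogonal series [12].

### 1.4. Notations

We write $\mathcal D=(\psi_i)_{i\in I}$ and $\|u\|_{\mathcal D}=\sup_i|\langle u,\psi_i\rangle|$. For a finite non-empty $J\subset I$, let $B(J)\ge1$ be the largest eigenvalue of the Gram matrix of $(\psi_i)_{i\in J}$. Then
$$\sum_{i\in J}\langle u,\psi_i\rangle^2\le B(J)\|u\|^2,\qquad\forall u\in\mathcal H.\tag{1}$$
The upper frame bound is $B(\mathcal D)=\sup_JB(J)$. If it is finite, the supremum defining $\|u\|_{\mathcal D}$ is attained, so exact selection is possible. The coherence is $\mu=\sup_{i\ne j}|\langle\psi_i,\psi_j\rangle|$.

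When the algorithm stops, we extend all its sequences as constants. We set
$$x_n=R^nv,\qquad m_n=|M_n|,\qquad\sigma_n=|s_n|,\qquad\varphi_n=\operatorname{sgn}(M_n)\psi_{\gamma_n}.$$
Thus $x_{n+1}=x_n-\sigma_n\varphi_n$, $\langle x_n,\varphi_n\rangle=m_n$ and $0\le\sigma_n\le m_n$. Consequently
$$\Delta_n:=\|x_n\|^2-\|x_{n+1}\|^2=\sigma_n(2m_n-\sigma_n)\ge\sigma_nm_n.\tag{2}$$

For $i\in S$, let $e(i)$ be the first iteration that selects $\psi_i$. The *entry level* of this atom is
$$\omega_i=\min_{n\le e(i)}m_n.$$
Finally, $n(t)=\inf\{n:m_n\le t\}$, and $N(t)=\#\{i\in S:\omega_i>t\}$ is the number of atoms selected before iteration $n(t)$.

### 1.5. Overview

Section 2 defines three classes of shrinkage functions. Section 3 bounds the variation of the residuals, and Section 4 deduces the upper bound $k\log^2k$. Section 5 removes the logarithm under a slope condition, and Section 6 applies this to the approximation error. Section 7 contains the lower bounds and completes the proof of Theorem 1. Two elementary verifications are given in the Appendix.

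## 2. Classes of shrinkage functions

### 2.1. Definitions

We say that $\theta$ *has threshold* $\tau\ge0$ if it vanishes exactly on $[-\tau,\tau]$.

**Definition 1.** A shrinkage function with threshold $\tau$ is

1. *regular* if $\tau>0$, $\theta$ is continuous at $\pm\tau$, and for some $c_0\in(0,1]$,
$$|\theta(t)|\ge c_0(|t|-\tau)\quad\text{whenever }\tau\le|t|\le2\tau;$$
2. *moderate* if $|\theta(t)|\le2(|t|-\tau)$ whenever $|t|\ge\tau$;
3. *gradual* if it is odd and $\theta(t')-\theta(t)\le2(t'-t)$ whenever $\tau<t<t'$.

Geometrically, the soft thresholding projects $x_n$ onto the hyperplane $\langle x,\varphi_n\rangle=\tau$. A moderate function never moves $x_n$ beyond its mirror image in this hyperplane. A gradual function may jump at its threshold, and may be arbitrarily small.

Section 5 uses these properties through the following condition on a level $t>\tau$ and a constant $\kappa>0$: there is $h(t)\in(0,t/3]$ such that
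$$\kappa h(t)\le|\theta(u)|\le6h(t)+2(|u|-t)\quad\text{whenever }|u|>\tau\text{ and }|u|\ge t-h(t).\tag{3}$$

**Proposition 1.** *If $\theta$ is gradual, (3) holds for all $t>\tau$ with $\kappa=2$. If $\theta$ is regular and moderate, (3) holds for all $t\in(\tau,2\tau]$ with $\kappa=2c_0$.*

**Proof.** See Appendix A.1.

### 2.2. Examples

The following functions are odd and vanish on $[-\tau,\tau]$. We give their values for $t>\tau$.

1. The soft thresholding $t-\tau$ is regular, moderate and gradual.
2. The garrote $t-\tau^pt^{1-p}$, with $p>0$, is regular. Its derivative $1+(p-1)(\tau/t)^p$ starts at $p$ and tends monotonically to $1$. It is moderate and gradual if $p\le2$, and neither if $p>2$. The non-negative garrote is the critical case $p=2$.
3. The firm shrinkage $\min\{t,\tau'(t-\tau)/(\tau'-\tau)\}$, with $\tau'>\tau$, is regular. It is moderate and gradual if $\tau'\ge2\tau$, and neither otherwise.
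4. The function $\nu t$, with $0<\nu\le1$ and $\tau\ge0$, is gradual. It defines boosting stopped at the level $\tau$, and the MP when $\nu=1$.
5. The constant function $\varepsilon\in(0,\tau]$ is gradual. It defines forward stagewise regression.

## 3. Variation of the residuals for a general shrinkage function

**Theorem 2.** *For every dictionary, every shrinkage function and all $a\le b$,*
$$\|R^av-R^bv\|^2\le\frac4\alpha\left(\|R^av\|^2-\|R^bv\|^2\right).\tag{4}$$

**Proof.** Let $c$ minimize $m_n$ over $a\le n\le b$. Set $D_1=\|x_a\|^2-\|x_c\|^2$ and $D_2=\|x_c\|^2-\|x_b\|^2$. For $a\le n<b$, the selection rule at iteration $c$ and (2) give
$$|\langle x_c,\sigma_n\varphi_n\rangle|\le\frac{\sigma_nm_c}\alpha\le\frac{\Delta_n}\alpha.$$
Summing on each side of $c$, we obtain
$$\|x_a-x_c\|^2=D_1-2\langle x_c,x_a-x_c\rangle\le\Big(\frac2\alpha+1\Big)D_1,$$
$$\|x_c-x_b\|^2=-D_2+2\langle x_c,x_c-x_b\rangle\le\Big(\frac2\alpha-1\Big)D_2.$$
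The triangle and Cauchy–Schwarz inequalities yield $\|x_a-x_b\|^2\le\frac4\alpha(D_1+D_2)$. □

**Remark 1.** Since $\|x_n\|$ is non-increasing, (4) shows that the residuals converge. This is the convergence theorem of [11,21]. It also gives
$$\sum_j\|x_{n_{j+1}}-x_{n_j}\|^2\le\frac4\alpha\|v\|^2$$
for every increasing sequence $(n_j)$. The MP in an orthonormal basis shows that no smaller exponent than $2$ is possible.

## 4. An $l^0$ bound for all thresholding functions

**Proposition 2.** *Let $\theta$ be a shrinkage function vanishing on $(-\tau,\tau)$, with $\tau>0$, and let $\|v\|^2\le k\tau^2$ with $k\ge1$. Every finite non-empty $J\subset S$ satisfies*
$$\#J\le\frac{36}\alpha B(J)\,kL^2,\qquad L=\lceil\log_2(16k/\alpha)\rceil.$$

**Proof.** For the iterations with $\sigma_n>0$, the numbers $E_n=1-\|x_n\|^2/\|v\|^2$ increase and belong to $[0,1)$. Let $\pi_l(n)$ be the first index $n'$ such that $E_{n'}$ and $E_n$ lie in the same half-open dyadic interval of length $2^{-l}$. Then $\pi_0(n)=0$. We set
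$$d_l(n)=x_{\pi_l(n)}-x_{\pi_{l-1}(n)}.$$

When $E_n$ ranges over a dyadic interval of length $2^{1-l}$, the vector $d_l(n)$ is zero on the left half and constant on the right half. By (4), its squared norm is at most $\frac4\alpha2^{1-l}\|v\|^2$. There are $2^{l-1}$ such intervals. Applying (1) to each of the corresponding vectors gives
$$\sum_{i\in J}\langle d_l(e(i)),\psi_i\rangle^2\le\frac4\alpha B(J)\|v\|^2.$$

Moreover, (4) and the choice of $L$ give $\|x_n-x_{\pi_L(n)}\|\le\tau/2$. Since $|\langle x_{e(i)},\psi_i\rangle|\ge\tau$, it follows that
$$\frac\tau2\le|\langle v,\psi_i\rangle|+\sum_{l=1}^L|\langle d_l(e(i)),\psi_i\rangle|,\qquad\forall i\in J.$$
Taking norms in $l^2(J)$, we obtain
$$\frac\tau2\sqrt{\#J}\le\Big(1+\frac{2L}{\sqrt\alpha}\Big)\sqrt{B(J)}\,\|v\|\le\frac{3L}{\sqrt\alpha}\sqrt{B(J)k}\,\tau.\qquad\square$$

## 5. $l^0$ bounds specific to moderate and gradual functions

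In this section $\alpha=1$, so that $m_n=\|x_n\|_{\mathcal D}$. We extract from the residuals a polygonal curve, parametrized by the correlation level, whose derivative is controlled by $\|v\|$. We then show that, on average, the selected atoms are almost maximally correlated with its vertices.

### 5.1. Decomposition of a run into windows

Assume that $\theta$ has threshold $\tau\ge0$ and that (3) holds for all $t\in(\tau,m_0]$.

Set $a_0=0$. Whenever $a_j$ is finite, put $t_j=m_{a_j}$ and $y_j=x_{a_j}$. If $t_j>\tau$, put $h_j=h(t_j)$ and
$$a_{j+1}=\inf\{n>a_j:m_n<t_j-h_j\},\qquad W_j=\{n:a_j\le n<a_{j+1},\ \sigma_n>0\}.$$
If $t_j\le\tau$, the algorithm has stopped. Hence every non-zero step belongs to exactly one window $W_j$. Define
$$\ell_j=\sum_{n\in W_j}\sigma_n,\qquad F_n=t_j-\langle y_j,\varphi_n\rangle\quad(n\in W_j).$$
We have $F_n\ge0$, because $\|y_j\|_{\mathcal D}=t_j$. Since $m_n\ge\frac23t_j$ on $W_j$, (2) gives
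$$t_j\ell_j\le\frac32\sum_{n\in W_j}\Delta_n<\infty.\tag{5}$$

**Lemma 1.** *Each window satisfies*
$$\sum_{n\in W_j}F_n\le\frac3\kappa\ell_j,\qquad\frac{\ell_j}{t_j}\le2\sum_{n\in W_j}\frac{\sigma_n}{m_n}.\tag{6}$$
*If $a_{j+1}$ is finite, then also*
$$\|y_j-y_{j+1}\|^2\le6(t_j-t_{j+1})\ell_j.\tag{7}$$

**Proof.** For $n\in W_j$,
$$\|x_{n+1}-y_j\|^2-\|x_n-y_j\|^2=\sigma_n^2-2\sigma_n(m_n-t_j+F_n).$$
Let $b$ be an integer with $a_j\le b\le a_{j+1}$. We sum over the $n\in W_j$ with $n<b$ and use the upper bound in (3):
$$\|x_b-y_j\|^2+2\sum\sigma_nF_n=\sum\sigma_n\big(\sigma_n-2(m_n-t_j)\big)\le6h_j\ell_j.\tag{8}$$
This proves (7), since $h_j<t_j-t_{j+1}$. The lower bound $\sigma_n\ge\kappa h_j$ in (3) gives the first inequality of (6).

The left-hand side of (8) is non-negative. Together with (2), this gives
$$\sum_{W_j}\sigma_nm_n\le\sum_{W_j}\Delta_n\le2t_j\ell_j.$$
The second inequality of (6) follows from $\ell_j^2\le\big(\sum_{W_j}\sigma_nm_n\big)\big(\sum_{W_j}\sigma_n/m_n\big)$. □

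Let $X(t)$ be the piecewise affine curve with $X(t_j)=y_j$. By convexity of $\|\cdot\|_{\mathcal D}$ and by (7),
$$\|X(t)\|_{\mathcal D}\le t,\qquad\int_{t_{j+1}}^{t_j}\|X'(t)\|^2\,dt\le6\ell_j.\tag{9}$$

### 5.2. A Bessel inequality for the entry levels

**Theorem 3.** *Consider a run with $\alpha=1$ in any dictionary, and let $J\subset S$ be finite and non-empty.*

1. *If $\theta$ is gradual, then*
$$\sum_{i\in J}\omega_i^2\le27B(J)\|v\|^2.$$
2. *If $\theta$ is gradual and $v=f+z$ with $\|z\|_{\mathcal D}\le\tau/4$, then*
$$\sum_{i\in J}\omega_i^2\le108B(J)\|f\|^2.$$
3. *If $\theta$ is regular and moderate, then*
$$\#J\le\Big(18B(J)+\frac{10}{c_0}\Big)\frac{\|v\|^2}{\tau^2}.$$

**Proof.** We first work under the assumptions of Section 5.1. Let $W_q$ be the last window containing some $e(i)$ with $i\in J$. We keep $X$ on $[t_q,t_0]$ and set $X(t)=(t/t_q)y_q$ on $[0,t_q]$. We still have $\|X(t)\|_{\mathcal D}\le t$. By (9) and (5),
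$$\int_0^{t_0}2t\|X'\|^2\,dt\le12\sum_{j<q}t_j\ell_j+\|y_q\|^2\le18\sum_{n<a_q}\Delta_n+\|y_q\|^2\le18\|v\|^2.\tag{10}$$

Let $i\in J$ and $n=e(i)\in W_j$. The function $g(t)=\langle X(t),\varphi_n\rangle$ satisfies $g(t)\le t$ and $g(t_j)=t_j-F_n$. Using $g'^2\ge2g'-1$ and integrating by parts, we obtain
$$\int_0^{t_j}2t\,g'^2\,dt\ge4t_jg(t_j)-4\int_0^{t_j}g\,dt-t_j^2\ge t_j^2-4t_jF_n.\tag{11}$$
Since $\omega_i\le t_j$, this implies
$$\omega_i^2\le\int_0^{t_0}2t\,\langle X'(t),\psi_i\rangle^2\,dt+4t_jF_{e(i)}.$$

We sum over $i\in J$. The integrals are bounded with (1) and (10). The indices $e(i)$ are distinct, so by (6) and (5) the remaining terms add up to at most $\frac{18}\kappa\sum_n\Delta_n$. Therefore
$$\sum_{i\in J}\omega_i^2\le\Big(18B(J)+\frac{18}\kappa\Big)\|v\|^2.\tag{12}$$

*Item 1.* Apply (12) with $\kappa=2$ and use $B(J)\ge1$.

*Item 2.* A non-zero step has $m_n>\tau$, so that
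$$\|x_n-z\|^2-\|x_{n+1}-z\|^2=\Delta_n-2\sigma_n\langle z,\varphi_n\rangle\ge\frac{\Delta_n}2.$$
Hence $\sum_{n<b}\Delta_n+2\|x_b-z\|^2\le2\|f\|^2$ for every $b$.

We repeat the argument with $X(t)=z+(t/t_q)(y_q-z)$ on $[0,t_q]$. In (10), $\|y_q\|^2$ becomes $\|y_q-z\|^2$, and the final bound becomes $36\|f\|^2$. On $[0,t_q]$ we now have $g(t)\le t+\frac\tau4(1-t/t_q)$. This adds at most $\tau t_q/8\le t_j^2/8$ to the bound on $\int g$, so the right-hand side of (11) becomes $t_j^2/2-4t_jF_n$. We conclude that
$$\frac12\sum_{i\in J}\omega_i^2\le36B(J)\|f\|^2+18\|f\|^2\le54B(J)\|f\|^2.$$

*Item 3.* Each iteration before $n(2\tau)$ has $\Delta_n\ge2c_0\tau^2$. There are thus at most $\|v\|^2/(2c_0\tau^2)$ of them. The rest of the run is a run for the datum $x_{n(2\tau)}$, to which (12) applies with $\kappa=2c_0$. All its entry levels exceed $\tau$, so it selects at most $(18B(J)+9/c_0)\|v\|^2/\tau^2$ elements of $J$. □

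**Corollary 1.** *Let $\alpha=1$, let $\theta$ be gradual with threshold $\tau>0$, and let $\|v\|^2\le k\tau^2$. Then $\#S\le27B(\mathcal D)k$. If $\mu\le1/(54k)$, then $\#S\le54k$, even when $B(\mathcal D)=\infty$.*

**Proof.** Since $\omega_i>\tau$, every finite non-empty $J\subset S$ satisfies $\#J\le27B(J)k$. For the second statement, use $B(J)\le1+\mu\,\#J$. □

**Remark 2.** Item 2 applies to denoising. If the threshold is four times the largest correlation of the noise $z$, at most $108B(\mathcal D)\|f\|^2/\tau^2$ atoms are selected. The energy of the noise does not appear.

**Remark 3.** In a Riesz basis with lower bound $A$, and for $\tau=0$, item 1 has a converse for every datum. The displacement between iterations $n(2u)$ and $n(u)$ lies in the span of $N(u)$ atoms. The energy lost there is at most the squared norm of the projection of $x_{n(2u)}$ on that span, hence at most $4u^2N(u)/A$. The residuals tend to $0$, since they converge and $\inf_nm_n=0$. Summing over $u=2^j$, $j\in\mathbb Z$, gives
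$$\frac{3A}{16}\|v\|^2\le\sum_{i\in S}\omega_i^2\le27B(\mathcal D)\|v\|^2.$$

### 5.3. Atoms versus iterations

For the MP, the number of atoms is at most the number of iterations. The next result says that, up to a constant and a change of level, a shortened step only counts for the fraction $s_n/M_n$ of an iteration.

**Theorem 4.** *Let $\alpha=1$, let $\theta$ be gradual and let $B(\mathcal D)\le B$. For every $t>3\tau$,*
$$N(t)\le36B\sum_{n<n(t/3)}\frac{s_n}{M_n}.$$
*In particular, $N(t)\le36B\nu\,n(t/3)$ for boosting with learning rate $\nu$.*

**Proof.** By (2), $n(t/3)$ is finite. If $t_j>t/2$, then $t_j-h_j>t/3$, and by induction $a_{j+1}\le n(t/3)$. Hence there is a first $q$ with $t_q\le t/2$, and $n(t)\le a_q\le n(t/3)$.

Consider an atom with $n=e(i)<n(t)$. Then $n\in W_j$ for some $j<q$ with $t_j>t$, so that $t_j/2>t_q$. With $g=\langle X,\varphi_n\rangle$, we have
$$\int_{t_j/2}^{t_j}g'^2\ge\int_{t_j/2}^{t_j}(2g'-1)\ge\frac{t_j}2-2F_n.$$
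Since $t_l\le t_j$ for $l\ge j$, it follows that
$$1\le\sum_{l<q}\frac2{t_l}\int_{t_{l+1}}^{t_l}\langle X',\psi_i\rangle^2+\frac{4F_{e(i)}}{t_j}.$$
Summing over these atoms and using (1), (9) and (6) with $\kappa=2$, we obtain
$$N(t)\le(12B+6)\sum_{l<q}\frac{\ell_l}{t_l}\le36B\sum_{n<a_q}\frac{\sigma_n}{m_n}.\qquad\square$$

## 6. Bound on the residual error

The argument of DeVore and Temlyakov [5,19] gives boosting the convergence exponent $(2-\nu)/(8-2\nu)$, which increases from $1/6$ to $1/4$ as $\nu$ decreases from $1$ to $0$. Larger exponents are known [13], but any bound in terms of iterations degenerates as $\nu\to0$. In terms of atoms, this exponent holds with a uniform constant.

**Proposition 3.** *Let $\alpha=1$, $\theta(t)=\nu t$ with $0<\nu\le1$, and $B(\mathcal D)\le B$. Let $v$ belong to the closed convex hull of $(\pm\psi_i)_{i\in I}$. If the first $n$ iterations select $N_n\ge1$ distinct atoms, then*
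$$\|R^nv\|\le\Big(\frac{72B}{N_n}\Big)^{\frac{2-\nu}{8-2\nu}}.$$

**Proof.** We begin with the argument of [5,19]. With $b_l=1+\sum_{l'<l}\sigma_{l'}$, we have $\|x_l\|^2\le m_lb_l$. Therefore
$$\|x_{l+1}\|^2\le\|x_l\|^2\Big(1-(2-\nu)\frac{\sigma_l}{b_l}\Big)\le\|x_l\|^2\Big(\frac{b_l}{b_{l+1}}\Big)^{2-\nu},$$
and so $\|x_l\|^2b_l^{2-\nu}\le1$. Eliminating $b_l$ gives
$$\|x_l\|\le m_l^\beta,\qquad\beta=\frac{2-\nu}{6-2\nu}\le\frac13.$$

Let $t=\min_{l<n}m_l$. Then $\|x_n\|\le t^\beta$, and we may assume $t>0$. The $N_n$ atoms have entry levels at least $t$.

Given $u>0$, let $a$ be the first iteration with $m_a<2u$. Atoms with $u\le\omega_i<2u$ enter at or after iteration $a$. Theorem 3, applied to the run started at $x_a$, bounds their number by $27B(2u)^{2\beta}/u^2$. Summing over $u=2^jt$, $j\ge0$, we obtain
$$N_n\le\frac{27\cdot2^{2/3}}{1-2^{-4/3}}\,Bt^{2\beta-2}\le72Bt^{2\beta-2}.$$
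The result follows, since $\beta/(2-2\beta)=(2-\nu)/(8-2\nu)$. □

## 7. Lower bounds

### 7.1. The role of redundancy and coherence

**Proposition 4.** *Let $\alpha=1$ and let $\theta$ be moderate, with threshold $\tau>0$.*

1. *If $1/k<\mu<1/2$, there are a dictionary of coherence $\mu$ and a datum with $\|v\|^2\le k\tau^2$ for which $S$ is infinite.*
2. *For all $B\ge1$, we have $\mathcal N(\theta,1,B,k)\ge\lfloor B\rfloor\lfloor k/5\rfloor$.*

**Proof.** Let $(e_l)_{l\ge0}$ be orthonormal and $0<\varepsilon\le\tau/10$. Consider finitely or infinitely many atoms, and a datum, of the form
$$\psi_l=\sqrt\mu\,e_0+\sqrt{1-\mu}\,e_l\quad(l\ge1),\qquad v=\frac{\tau+\varepsilon}{\sqrt\mu}\,e_0.$$
After $n$ steps on distinct atoms, the unused atoms have a common correlation $C_n$. We have $C_0=\tau+\varepsilon$ and $C_{n+1}=C_n-\mu\theta(C_n)$, so that
$$C_{n+1}-\tau\ge(1-2\mu)(C_n-\tau)>0.$$
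The atom used at step $l<n$ has correlation $C_n-(1-\mu)\theta(C_l)$. This lies in $(0,C_n)$, because $0<\theta(C_l)\le2\varepsilon$. The algorithm therefore selects a new atom as long as one is available. Taking infinitely many atoms and a small $\varepsilon$ proves item 1.

For item 2, take $\mu=1/4$ and $\lfloor B\rfloor$ atoms. The frame bound is at most $B$, and $\|v\|^2\le5\tau^2$. Form the orthogonal sum of $\lfloor k/5\rfloor$ copies. A run on the sum interleaves runs on the copies. If one copy kept an unused atom, $m_n$ would stay above a constant larger than $\tau$, contradicting (2). □

### 7.2. The logarithmic factor is necessary

**Theorem 5.** *Let $\theta$ be regular. Assume that $\theta$ is not moderate or that $\alpha<1$. There is $c>0$, depending only on $\theta$ and $\alpha$, such that for all large $k$,*
$$\mathcal N(\theta,\alpha,2,k)\ge c\,k\log^2k.$$
*The dictionaries can be taken to be bases whose condition number is bounded independently of $k$.*

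By scaling, we assume $\tau=1$. We describe the example by its Gram matrix and by the correlation of each atom at the moment of its selection, which we call its *level*.

**Lemma 2.** *Let $G$ be a symmetric $N\times N$ matrix with unit diagonal and $\|G-\mathrm{Id}\|\le1-A$, where $A>0$. Let $M_0,\dots,M_{N-1}>1$. Define $C_i(n)$, for $0\le i<N$ and $0\le n\le N$, by*
$$C_i(i)=M_i,\qquad C_i(n+1)=C_i(n)-\theta(M_n)G_{ni}.$$
*Assume that*
$$\alpha|C_i(n)|\le M_n,\qquad\forall i,n<N.\tag{13}$$
*Then there are a basis of $\mathbb R^N$ with Gram matrix $G$, a datum with $\|v\|^2\le A^{-1}\sum_iC_i(0)^2$, and a run selecting $\psi_0,\dots,\psi_{N-1}$ in this order.*

**Proof.** The spectrum of $G$ lies in $[A,2-A]$, so $G$ is the Gram matrix of a basis of unit vectors. The vector $v$ with $\langle v,\psi_i\rangle=C_i(0)$ satisfies the norm bound. By induction, $C_i(n)=\langle R^nv,\psi_i\rangle$, and (13) is the selection rule. □

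The example has three kinds of atoms. A chain of *dominoes* produces large steps, each of which lifts the next domino above the threshold. With a positive definite Gram matrix, such a chain can be built precisely because $\theta$ is not moderate. At the end of a chain, many *probes* are just above the threshold and are selected with tiny steps. A *fuse* then raises the level again and starts the next chain.

**Proof of Theorem 5.** Write $\vartheta(u)=\theta(1+u)$. We first suppose that $\theta$ is not moderate, and construct a run with exact selection.

*Constants.* Replacing $\theta(t)$ by $-\theta(-t)$ and $v$ by $-v$ if necessary, there is $a>0$ with $s:=\vartheta(a)>2a$. Since $s\le1+a$, we have $a<1$ and $s<2$. Fix $\rho\in(a/s,1/2)$ and put
$$\delta=\rho s-a\in(0,1),\qquad A=\tfrac12-\rho.$$
Fix $\eta\in(0,1)$ so small that
$$\eta s<c_0a,\qquad\frac{4\eta^2}s<\frac\delta2,\qquad4\eta+\frac{\pi\eta}s\le\frac A2.\tag{14}$$

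Let $K$ be a large integer, $L=\log K$ and $r=\lfloor\eta^2K^2L^2\rfloor$. Since $\vartheta(u)\to0$ as $u\to0$, we can choose $\varepsilon\in(0,1)$ with
$$\vartheta(\varepsilon)\le L^{-2}<\vartheta(2\varepsilon).\tag{15}$$
Regularity gives $\varepsilon\le L^{-2}/c_0$, which is less than $a/2$ for large $K$.

Set $u_K=\varepsilon$ and, for $i=K,\dots,1$,
$$u_{i-1}=\min\Big\{a,\ u_i+\frac\eta i\vartheta(u_i)\Big\},\qquad\rho_i=\frac{u_{i-1}-u_i}{\vartheta(u_i)}\in\Big[0,\frac\eta i\Big].\tag{16}$$
By Lemma 3 (Appendix A.2), $u_0=a$ when $K$ is large.

Finally, let $H_j=\sum_{l=1}^j(l-\frac12)^{-1}$ and $H_0=0$. For $j\ge K/2$, we have $H_j\ge\log(2j+1)\ge L$ and $H_K\le2H_j$.

*Atoms.* There are $K$ blocks, selected one after the other. Block $j$ consists, in the order of selection, of

- fuse atoms $f_K,\dots,f_1,f_0$, where $f_i$ has level $1+u_i$;
- dominoes $d_1,\dots,d_{K^2}$, of level $1+a$;
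- if $K/2\le j<K$, a group of $r$ probes, of level $1+\varepsilon$.

We also write $d_0=f_0$. Every level is at least $1+\varepsilon$. Up to symmetry, the off-diagonal entries of $G$ are given in Table 1, and all others vanish.

**Table 1.** Off-diagonal entries of the Gram matrix. The first three rows concern atoms of the same block.

| Pair | Entry | Norm of this part of $G$ |
|---|---|---|
| $f_i,f_{i'}$, with $0\le i'<i\le K$ | $-\rho_i$ | $\le4\eta$ |
| $d_{l-1},d_l$, with $1\le l\le K^2$ | $-\rho$ | $\le2\rho$ |
| $f_i,d_l$, with $i,l\ge1$ | $\dfrac1{sK^2}$ | $\le\dfrac1{s\sqrt K}$ |
| a probe of block $j$, and $d_l$ of block $b$, with $l\ge1$ | $\dfrac1{sK^2H_j(b-j-\frac12)}$ | $\le\dfrac{\pi\eta}s$ |

The first norm bound follows from Hardy's inequality, applied to each triangular half. The second and third are immediate. For the fourth, the Toeplitz matrix $\big((b-j-\frac12)^{-1}\big)$ has norm $\pi$ on $l^2(\mathbb Z)$, since its symbol has constant modulus $\pi$. The $r\times K^2$ matrix of ones has norm $K\sqrt r$. This part therefore has norm at most $\pi K\sqrt r/(sK^2L)\le\pi\eta/s$.

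By (14), for large $K$,
$$\|G-\mathrm{Id}\|\le2\rho+A=1-A.$$
We now check (13), with $\alpha=1$, for each kind of atom.

*Fuse atoms before their selection.* At that stage, $f_i$ is only affected by the earlier fuse atoms of its block. The step on $f_{i'}$, $i'>i$, raises its correlation by $\rho_{i'}\vartheta(u_{i'})=u_{i'-1}-u_{i'}$. The correlation is thus $1+\varepsilon$ until the block starts, and then equals the current level.

*Fuse atoms after their selection.* Let $i\ge1$. Just after its step, the correlation of $f_i$ is $1+u_i-\vartheta(u_i)\ge0$. The step on $f_{i'}$, $i'<i$, raises it by at most $\eta\vartheta(u_{i'})/i$. As long as the level is below $1+a$, (16) shows that the level rises at least as fast, so the correlation stays strictly below it.

The total rise is at most $\eta s$, and $u_i-\vartheta(u_i)\le(1-c_0)a$. By (14), the correlation therefore always stays below $1+a$. This covers the rest of the fuse and the dominoes of the block. These dominoes lower the correlation monotonically, by $1$ in total. It ends in $[-1,a)$ and does not change afterwards.

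After its step, the correlation of $f_0$ is $1+a-s$, and then $1+a-s+\rho s$. Both values lie in $[0,1-\delta]$, because $\rho<1/2$.

*Dominoes.* Let us first ignore the last two rows of Table 1. Before its turn, $d_l$ has correlation $1+a-\rho s=1-\delta$. After its turn, the correlation lies in $[0,1-\delta]$, as for $f_0$.

The ignored entries change these values by at most
$$\frac{Ks}{sK^2}+\frac{r\vartheta(\varepsilon)}{sK^2}\sum_{K/2\le j<K}\frac1{H_j|b-j-\frac12|}\le\frac1K+\frac{4\eta^2}s<\delta.\tag{17}$$
Here $b$ is the block of the domino, and we used $\sum_j|b-j-\frac12|^{-1}\le2H_K$, $H_j\ge H_K/2$ and (15). Except at its own turn, a domino thus has a correlation of modulus less than $1$.

*Probes.* A probe of block $j$ is only affected by the dominoes and by its own step. The dominoes of block $b$ change its correlation monotonically, by $1/\big(H_j(j+\frac12-b)\big)$ in total. After the dominoes of the first $b$ blocks, its correlation is therefore
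$$1+\varepsilon-\frac{H_{|b-j|}}{H_j},\tag{18}$$
diminished by $\vartheta(\varepsilon)$ once it has been selected. Since $|b-j|\le j$ for $0\le b\le K$, the number (18) lies in $[\varepsilon,1+\varepsilon]$. This completes the proof of (13).

*Counting.* By (18) with $b=0$, the initial correlation of a probe is $\varepsilon$. The other initial correlations have modulus at most $2$. Lemma 2 gives
$$\|v\|^2\le A^{-1}\big(4K(K^2+K+1)+Kr\varepsilon^2\big)\le CK^3,$$
where $C$ depends only on $\theta$. The run selects at least $r\lfloor K/2\rfloor\ge\frac14\eta^2K^3\log^2K$ atoms. Taking $K=\lfloor(k/C)^{1/3}\rfloor$ proves the theorem when $\theta$ is not moderate.

*The case $\alpha<1$.* Set
$$a=\delta=\tfrac12\min\{1,\alpha^{-1}-1\},\qquad s=\vartheta(a),\qquad A=\tfrac12.$$
Choose $\eta$, $r$ and $\varepsilon$ as before. Delete the fuse atoms and keep only the last row of Table 1.

By (17), the correlation of a domino is always within $\delta$ of $1+a$ or of $1+a-s$. The probes still satisfy (18). All correlations thus have modulus at most $1+a+\delta\le1/\alpha$, while all levels exceed $1$. Hence (13) holds, and the counting is unchanged, with constants now depending also on $\alpha$. □

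**Remark 4.** The example with exact selection does not depend on how ties are broken. For $i\ne n$, equality in (13) only occurs for atoms that have not yet been selected and whose correlation is positive. Subtracting a small enough positive constant from all off-diagonal entries of $G$ strictly lowers these correlations and preserves the strict inequalities. The maximizer is then unique at each of the $N$ steps.

**Proof of Theorem 1.** In the first case, combine item 3 of Theorem 3 with item 2 of Proposition 4. In the second, combine Proposition 2 with Theorem 5. □

## 8. Conclusion and perspectives

For regular shrinkage functions and a fixed upper frame bound $B\ge2$, the worst-case number of atoms has only two possible orders. It has the same order as for the MP exactly when the selection is exact and the graph of $|\theta|$ stays below the lines of slope $\pm2$ issued from the thresholds. For the usual families, this means an exponent $p\le2$ for the garrote and $\tau'\ge2\tau$ for the firm shrinkage.

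It is suggested in [21] that the sparsity of the result mostly depends on the behavior of $\theta$ near its zero set. At the precision of Theorem 1, the condition is not local. A function that agrees with the soft thresholding near $\pm\tau$, and with the identity for $|t|\ge3\tau/2$, has the order $k\log^2k$.

Some questions remain open:

- Functions that leave their threshold more slowly than linearly are covered by Theorem 3 when they are gradual and the selection is exact. Otherwise we only have the upper bound of Proposition 2.
- In the second case of Theorem 1, we have not determined the dependence on $B$, nor what happens for $1<B<2$.
- Our lower bounds use specially constructed dictionaries. We do not know which dictionaries used in practice exhibit the logarithmic loss.

## Appendix A

### A.1. Proof of Proposition 1

Let $\theta$ be gradual and set $h=\theta(t)/4\le t/4$. Since $\theta$ is odd, it suffices to consider $u>\tau$. If $u\ge t$, then
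$$4h\le\theta(u)\le4h+2(u-t).$$
If $t-h\le u<t$, then
$$2h\le\theta(u)\le4h\le6h+2(u-t).$$
This proves (3) with $\kappa=2$.

Let $\theta$ be regular and moderate, let $\tau<t\le2\tau$, and set $h=(t-\tau)/3$. If $|u|\ge t-h=\tau+2h$, monotonicity and regularity give $|\theta(u)|\ge2c_0h$. Moreover,
$$|\theta(u)|\le2(|u|-\tau)=6h+2(|u|-t).\qquad\square$$

### A.2. Lemma used in the proof of Theorem 5

**Lemma 3.** *For $K$ large enough, the sequence (16) satisfies $u_0=a$.*

**Proof.** Suppose that $u_0<a$. Then, for every $i$,
$$u_{i-1}=u_i+\frac\eta i\vartheta(u_i)\ge u_i\Big(1+\frac{\eta c_0}i\Big)\ge u_i\,e^{\eta c_0/(2i)}.$$
Split the indices into the ranges $(K^{2/3},K]$, $(K^{1/3},K^{2/3}]$ and $[1,K^{1/3}]$. For large $K$, the sum of $1/i$ over each range is at least $L/4$.

The first range multiplies $u_K=\varepsilon$ by at least $e^{\eta c_0L/8}\ge2$. From then on, $\vartheta(u_i)>L^{-2}$ by (15), so the second range adds at least $\eta/(4L)$. The third range multiplies the result by at least $e^{\eta c_0L/8}$. Hence
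$$u_0\ge\frac\eta{4L}\,e^{\eta c_0L/8},$$
which exceeds $a$ for large $K$. This is a contradiction. □
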